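# Stage-Wise Safe Lexicographic Bandits on Any Fixed Compact Arm Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A stage-wise safe learner must keep every objective above a fraction of a baseline in every round. Known regret bounds for linear rewards rely on convexity of the arm set or on a related local condition. We allow any fixed compact arm set, compact classes of possibly nonlinear rewards, and constraints that bind at the optimum. We introduce a one-step quantity, the *barrier coefficient*. Under Gaussian noise and up to a logarithm, it bounds from below the regret of every safe learner on every instance. Our algorithm, LexLottery, has an upper bound in terms of the same coefficient, given bounds on that coefficient and on the trade-off among objectives. For $m$ linear objectives in dimension $d$, the two bounds differ by the usual trade-off factor, an additive $\widetilde O(d\sqrt T)$ term, a factor $\widetilde O(d^2)$ in regret, and a factor $\widetilde O(md)$ in failure probability. We prove that the last two factors are necessary up to logarithms. If the optimum is strictly safe, the coefficient is either bounded or linear in the horizon. If a constraint binds, two linear objectives already produce every regret exponent in $[1/2,1)$.

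## 1 Introduction

In a multi-objective bandit, a learner repeatedly selects an arm and observes a noisy reward vector. When the objectives are ranked, arms are compared lexicographically [Hüyük and Tekin, 2021; Xue et al., 2024, 2025]. When a trusted baseline exists, the learner may also be required not to fall far below it, either cumulatively [Wu et al., 2016; Kazerouni et al., 2017] or in each round [Khezeli and Bitar, 2020; Moradipari et al., 2020].

Xue et al. [2026] combine these requirements and ask whether single-objective guarantees survive. For stage-wise safety they give regret $\widetilde O(W^i d^{3/2}\sqrt T)$ in objective $i$, plus an additive term, where $W^i$ measures the trade-off among objectives. They assume linear rewards, convex arm sets, and an optimum that is at least as good as the baseline in every objective. They leave nonlinear rewards and more general arm sets open.

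Convexity lets the learner test any direction by a small, harmless step from the baseline. A list of treatments or a catalogue of movies offers no such step. There, one arm may have to be played to establish that a second is safe, the second to unlock a third, and a safe optimum may never be reached. ***On a general arm set, when is stage-wise safe learning possible, and what does it cost?***

We answer this question for a fixed compact arm set, up to the factors stated below. Appendix A discusses related work.

- **A lower bound on every instance.** We define the barrier coefficient $\mathfrak B_\rho(\mu,n)$ of an instance $\mu$. Under Gaussian noise, every learner that violates safety with probability at most $\delta\le1/40$ has regret at least $\mathfrak B_{20\delta}(\mu,T)/\ln(1/\delta)$ with probability $3/4$. This holds even for learners designed for $\mu$ (Theorem 2).
- **An algorithm.** Given a trade-off bound and a nondecreasing budget $\Phi(n)\ge\max\{\mathfrak B_\rho(\mu,n),\sqrt n\}$, LexLottery has regret $O(W^iD\,\Phi(T/D))$. Here $D$ depends on the metric entropy and eluder dimension of the reward class. For linear rewards, $D=\widetilde O(d^2)$, and the failure probability is a chosen confidence level plus $\widetilde O(md\rho)$ (Theorem 1).
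- **The possible rates.** With a strictly safe optimum, the coefficient is bounded or linear. This covers every single-objective instance whose baseline has positive slack. With two objectives and a binding constraint, every exponent in $[1/2,1)$ occurs (Theorem 3).
- **Tightness.** The factors $d^2$ and $md$ are necessary up to logarithms. Moreover, playing only arms that are certified safe can force linear regret where a random choice learns with exponentially small risk (Theorem 4).

## 2 Problem Setting

**Notation.** We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$, and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise. The notation $\widetilde O$ hides logarithmic factors.

**Model.** The learner knows an arm set $\mathcal X$, a baseline $x_b\in\mathcal X$, a tolerance $\alpha\in[0,1]$, and reward classes $\mathcal F^1,\dots,\mathcal F^m$. The unknown instance is $\mu=(\mu^1,\dots,\mu^m)\in\mathcal M=\mathcal F^1\times\dots\times\mathcal F^m$. In round $t\in[T]$ the learner selects $x_t$ and observes $y_t^i=\mu^i(x_t)+\xi_t^i$ for all $i\in[m]$. Known baseline rewards correspond to the case where all members of $\mathcal F^i$ agree at $x_b$. The next two assumptions hold throughout.

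**Assumption 1.** *Given the past and $x_t$, each $\xi_t^i$ is centered and 1-sub-Gaussian.*

Lower bounds use *Gaussian noise*, meaning that all $\xi_t^i$ are independent standard normals.

**Assumption 2.** *$\mathcal X$ is a compact metric space. The $\mathcal F^i$ are closed subsets of a set $\mathcal F$ of continuous functions $\mathcal X\to[-1,1]$ that is compact in the supremum norm. Every $f\in\mathcal F^i$ has $f(x_b)\ge0$.*

**Definition 1 (Stage-Wise Safety).** *Let $S(f)=\{x: f(x)\ge(1-\alpha)f(x_b)\}$ and $S(\mu)=\bigcap_iS(\mu^i)$. A learner is $\delta$-safe if, for every $\mu\in\mathcal M$, it plays only arms of $S(\mu)$ with probability at least $1-\delta$.*

**Definition 2 (Regret).** *Let $x^*$ maximize $\mu(x)$ lexicographically over $S(\mu)$, and let $v=\mu(x^*)$. Put $\Delta^i(x)=v^i-\mu^i(x)$ and $\Delta(x)=\max_i\Delta^i(x)_+$. Define*
$$R^i(T)=\sum_{t=1}^T\Delta^i(x_t),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Delta(x_t).$$

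If the unconstrained lexicographic optimum is safe, $R^i$ is the regret of Xue et al. [2026]. We use their trade-off condition only on safe arms, and never to guarantee safety.

**Assumption 3.** *For a known $w\ge0$, all $x\in S(\mu)$ and $i\ge2$ satisfy $-\Delta^i(x)\le w\max_{j<i}\Delta^j(x)$.*

We write $W^i=1+w+\dots+w^{i-1}$.

**The barrier coefficient.** A *prior* $\nu$ is a finitely supported distribution on pairs $(i,f)$ with $f\in\mathcal F^i$. Each pair is the hypothesis that objective $i$ equals $f$. Set
$$\mathrm{risk}_\nu(x)=\nu\{(i,f):x\notin S(f)\},\qquad \mathrm{sep}_\nu(x)=\max_{(i,f)\in\operatorname{supp}\nu}|f(x)-\mu^i(x)|.$$
The arms *allowed* by $\nu$ form the set $A_\nu=\{x\in S(\mu):\mathrm{risk}_\nu(x)\le\rho\}$. This set is closed and contains $x_b$.

**Definition 3 (Barrier Coefficient).** *For $\rho\in[0,1)$ and real $n>0$,*
$$\mathfrak B_\rho(\mu,n)=\sup_\nu\ \min_{x\in A_\nu}\ \frac{\Delta(x)}{1/n+\mathrm{sep}_\nu(x)^2}.$$

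A prior confines the learner to $A_\nu$ until some of its hypotheses are rejected. Rejecting one by playing $x$ takes about $\mathrm{sep}_\nu(x)^{-2}$ rounds. The ratio is therefore the cost of either escaping or waiting out $n$ rounds. The coefficient is nondecreasing in $n$, nonincreasing in $\rho$, and at most $2n$.

**Size of the class.** Let $\mathcal N^i\subseteq\mathcal F^i$ be $1/T$-covers in the supremum norm, each of size at most $N$. We use the eluder dimension of Russo and Van Roy [2013] in a summed form, following Gentile et al. [2022]:
$$\Gamma=\sup_{x_1,\dots,x_T}\sum_{t=1}^T\min\Big\{1,\ \sup_{f,g\in\mathcal F}\frac{(f-g)(x_t)^2}{1+\sum_{s<t}(f-g)(x_s)^2}\Big\}.$$
For a confidence level $\eta\in(0,1)$, put
$$\beta=88\big(1+\ln(mN/\eta)\big),\qquad J=\lfloor3\Gamma\rfloor+1,\qquad D=\beta J.$$

Rewards are *linear* if $\mathcal X$ lies in the unit ball of $\mathbb R^d$ and each $f$ is $\langle\theta,\cdot\rangle$ with $\|\theta\|\le B$. Then we may take $\ln N\le d\ln(1+2BT)$. The elliptical potential lemma [Abbasi-Yadkori et al., 2011], with regularizer $1/(4B^2)$, gives $\Gamma\le2d\ln(1+4B^2T/d)$. Hence $J=\widetilde O(d)$ and $D=\widetilde O(d^2)$.

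## 3 Algorithm and Guarantees

### 3.1 Lexicographic Lotteries for Stage-Wise Safety

LexLottery draws arms from distributions that are unlikely to produce an unsafe arm under any plausible instance. No individual arm needs to be certified.

**Confidence sets.** Write $\|h\|_t^2=\sum_{s<t}h(x_s)^2$. Before round $t$, let $\hat f^i$ minimize the squared error on objective $i$ over $\mathcal N^i$, and set
$$\mathcal C^i=\{f\in\mathcal F^i:\|f-\hat f^i\|_t^2\le\beta/4\}.$$
Let $\overline\mu^i(x)$ and $\underline\mu^i(x)$ be the largest and smallest values of $f(x)$ over $\mathcal C^i$. The width of an arm is $\mathrm{wd}(x)=\max_i(\overline\mu^i(x)-\underline\mu^i(x))$.

**Lotteries.** A distribution $p$ on $\mathcal X$ is *admissible* if
$$p(\mathcal X\setminus S(f))\le2\rho\quad\text{for all } f\in\mathcal C^1\cup\dots\cup\mathcal C^m.$$
A closed set is *accessible* if some admissible distribution is supported on it. We fix measurable selections wherever the algorithm has a choice.

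**Main loop.** The algorithm keeps a lower estimate $\ell$ of $v$. A phase has a scale $n$ and an accuracy $\varepsilon=\Phi(n)/n$. It explores arms whose width is large relative to their apparent loss:
$$U=\{x:\ \mathrm{wd}(x)^2\ge1/n,\ \ \overline\mu^i(x)\ge\ell^i-2\Phi(n)\,\mathrm{wd}(x)^2\ \ \forall i\}.$$

**Lexicographic update.** Let $G(z)=\{x:\underline\mu(x)\ge z\}$ for $z\in\mathbb R^m$. When $U$ is no longer accessible, the algorithm recomputes, for $i=1,\dots,m$ in order,
$$\ell^i=\sup\{z^i: G(z)\text{ is accessible},\ z^j\ge\ell^j-3\varepsilon\ \ \forall j<i\}-6\varepsilon(W^i-1).\tag{1}$$
This adapts the filter of Xue et al. [2025, 2026] from arms to reward vectors. Each supremum is at most 1 and is over a nonempty set. Indeed, $-\mathbf 1$ is feasible for $i=1$, and a near-maximizer at one step is feasible at the next.

**Algorithm 1: LexLottery**

**Input:** $T,w,\rho,\eta,\Phi$. The algorithm stops after $T$ rounds.

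1. Set $\ell=-\mathbf 1$ and $s_*=\max\{0,\lceil\log_2(T/D)\rceil\}$.
2. **For** $s=0,\dots,s_*$:
   - Set $n=2^{s-s_*}T/D$ and $\varepsilon=\Phi(n)/n$.
   - **While** $U$ is accessible, draw $x$ from an admissible distribution on $U$. Play it for a *block* of $\lceil\beta/\mathrm{wd}(x)^2\rceil$ rounds, then update the confidence sets.
   - Update $\ell$ by (1).
3. If $G(\ell-3\varepsilon\mathbf 1)$ is accessible, draw one arm from an admissible distribution on it and play that arm to the end. Otherwise play $x_b$ to the end.

**Theorem 1.** *Let $0\le\rho<1/(2m)$, and let $\Phi$ be nondecreasing with $\Phi(n)\ge\sqrt n$. Then LexLottery is $(\eta+2mJ\rho)$-safe. Suppose also that $\mu$ satisfies Assumption 3 and that $\mathfrak B_\rho(\mu,n)\le\Phi(n)$ for all $n\le T/D$. Then, with probability at least $1-\eta$,*
$$R^i(T)\le36\,W^iD\,\Phi(T/D)\quad\forall i\in[m],\qquad \mathrm{Reg}(T)\le36\,W^mD\,\Phi(T/D).$$

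**Remark 1.** If $b=\sup_n\mathfrak B_\rho(\mu,n)$ is finite but unknown, take $\Phi(n)=\max\{\sqrt n,\sqrt{T/D}\}$. Either the theorem applies or $T<Db^2$. In both cases,
$$R^i(T)\le36W^i\sqrt{DT}+2Db^2.\tag{2}$$

### 3.2 A Lower Bound for Every Instance

**Theorem 2.** *Assume Gaussian noise and $0<\delta\le1/40$. For every $\delta$-safe learner and every $\mu\in\mathcal M$, with probability at least $3/4$,*
$$\mathrm{Reg}(T)\ge\frac{\mathfrak B_{20\delta}(\mu,T)}{\ln(1/\delta)}.$$

**Remark 2.** The bound transfers to the signed regrets. On safe arms, Assumption 3 gives $\Delta^i_+\le\Delta^i+w\sum_{j<i}\Delta^j_+$. Summing over rounds and inducting on $i$ shows that every safe run has $\mathrm{Reg}(T)\le\sum_{l=0}^{m-1}(1+w)^l\cdot\max_iR^i(T)$.

For a family $\Theta\subseteq\mathcal M$, define the minimax regret $\mathfrak R_\delta(\Theta)$ as the infimum of all $r$ such that some $\delta$-safe learner has $\mathbb P_\mu(\mathrm{Reg}(T)\le r)\ge1/2$ for every $\mu\in\Theta$. Safety is still required on all of $\mathcal M$.

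**Corollary 1.** *Assume Gaussian noise and Assumption 3 on $\Theta$. Let $\eta=\delta\le1/40$ and $b(n)=\sup_{\mu\in\Theta}\mathfrak B_{20\delta}(\mu,n)$. If $\delta'=(1+40mJ)\delta<1$, then*
$$\frac{b(T)}{\ln(1/\delta)}\le\sup_{\mu\in\Theta}\mathfrak R_\delta(\{\mu\})\le\mathfrak R_\delta(\Theta),\qquad \mathfrak R_{\delta'}(\Theta)\le36W^m\big(D\,b(T/D)+\sqrt{DT}\big).$$
*If $|\mathcal X|=K$ and $\delta<1/(20K)$, the same bounds hold with $\delta'=\delta$.*

**Remark 3.** For linear rewards, the corollary gives
$$\mathfrak R_{\delta'}(\Theta)\le W^m\cdot\widetilde O\Big(d^2\sup_{\mu\in\Theta}\mathfrak R_\delta(\{\mu\})+d\sqrt T\Big).\tag{3}$$
So if each instance of a family has some safe learner with small regret, then one learner serves the whole family.

**Remark 4.** Finding an admissible lottery may be computationally hard. With $K$ arms and $\rho=0$, however, a set is accessible exactly when it contains an arm that is safe for every plausible function. The proof of Theorem 1 uses only the properties of the confidence sets listed in Lemma 1. For linear rewards with convex parameter sets, one may therefore use the ellipsoids of Abbasi-Yadkori et al. [2011]. The algorithm then solves $\widetilde O(mKd)$ convex programs.

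## 4 Regret Regimes and Tightness

We now evaluate the coefficient in several settings.

**Theorem 3.**

1. *(Strictly safe optimum.) Suppose $v^i>(1-\alpha)\mu^i(x_b)$ for all $i$. For each $\rho$, either $\sup_n\mathfrak B_\rho(\mu,n)<\infty$, or $\mathfrak B_\rho(\mu,n)\ge cn$ for some $c>0$ and all $n$.*
2. *(Binding constraint.) For every $p\ge1$ there is a linear instance with $d=3$ and $m=2$ that satisfies Assumption 3 with $w=1/2$ and has, for all $\rho$ and $n\ge1$,*
$$\tfrac1{16}\,n^{1-1/(2p)}\le\mathfrak B_\rho(\mu,n)\le16\,n^{1-1/(2p)}.$$
3. *(A segment to the optimum.) Suppose rewards are linear, baseline rewards are known, $\kappa=\alpha\min_i\mu^i(x_b)>0$, and $[x_b,x^*]\subseteq\mathcal X$. Then $\mathfrak B_0(\mu,n)\le\sqrt n/\kappa$. If also $v\ge\mu(x_b)$, then $\mathfrak B_0(\mu,n)\le2/\kappa^2$.*

**Remark 5.** Assume Gaussian noise, Assumption 3, and $\delta$ as in Corollary 1. Part 1 gives a dichotomy. Either every $\delta$-safe learner has linear regret on $\mu$, or a $\delta'$-safe run of LexLottery achieves (2). The hypothesis of part 1 is automatic when $m=1$ and $\alpha\mu^1(x_b)>0$. With two objectives, part 2 gives instances whose optimal regret is $T^{1-1/(2p)}$ up to logarithms.

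On a fixed convex arm set, part 3 gives regret $W^i\cdot\widetilde O(d\sqrt T+d^2/\kappa^2)$ when $v\ge\mu(x_b)$. Its leading term improves on that of Xue et al. [2026] by a factor $\sqrt d$. Without that condition, part 3 gives $W^i\cdot\widetilde O(d\sqrt T/\kappa)$.

**Theorem 4.** *The following hold for linear rewards on finite arm sets, with Gaussian noise and $\delta\le1/40$.*

1. *(The factor $d^2$.) Let $k\ge1$ and $b\ge128$. There is a family with $m=1$, $d=k+2$ and $\mathfrak B_0\le b$ such that every $\delta$-safe learner has $\mathrm{Reg}(T)\ge\min\{T,k^2b/72\}/16$ on some member, with probability at least $3/4$.*
2. *(The factor $md$.) Let $k$ be a positive multiple of 4, let $q\ge\max\{m,3\}$ be an integer, and let $\rho=1/q$. There is a family with $d=3k+1$, $w=0$ and $\mathfrak B_\rho=0$ such that, if $\delta<km\rho/40$, every $\delta$-safe learner has $\mathrm{Reg}(T)\ge T/2$ on some member, with probability greater than $1/2$.*
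3. *(Lotteries versus certificates.) For each $k$ there is a problem with $m=1$ and $d=k+1$ in which every instance has $\mathfrak B_0(\mu,n)=n\Delta(x_b)$, but $\mathfrak B_\rho(\mu,n)\le128k$ whenever $\rho\ge30e^{-k/32}$. All instances but one have $\Delta(x_b)>0$.*

**Remark 6.** In part 1, take $T\approx k^2b/72$ with $b$ large. The regret is $\Omega(d^2b)$, while $d\sqrt T=O(d^2\sqrt b)$, so the additive term cannot absorb the factor $d^2$. Part 2 shows that, at a fixed failure probability, protecting more objectives can change the regret from $\widetilde O(d\sqrt T)$ to $T/2$. In part 3, a learner that plays only certified arms never leaves the baseline. LexLottery has regret $\widetilde O(d\sqrt T+d^3)$ there, with failure probability $\eta+\widetilde O(d)e^{-k/32}$.

## 5 Conclusion and Future Work

Safe exploration may require a long chain of arms, each unlocking the next. On a fixed compact arm set, its cost is nevertheless governed by the one-step quantity of Definition 3, up to the factors in Corollary 1.

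We have not shown that $W^i$ must multiply the barrier term, and we have no efficient implementation for $\rho>0$. Inequality (3) fails when arm sets vary arbitrarily over time (Appendix E). An analogue for independent, identically distributed arm sets is open.

## A Related Work

### A.1 Safety-Constrained Bandits

Stage-wise guarantees for linear rewards usually assume convex or star-shaped arm sets [Amani et al., 2019; Moradipari et al., 2020; Hutchinson et al., 2024]. Theorem 3(3) uses the scaling argument common in this literature. Hutchinson et al. [2023] relate regret to the sharpness of the constraint set. Pacchiano et al. [2021] impose the constraint on the mean of a randomized policy, whereas the arm drawn from our lotteries must itself be safe.

Roknilamouki et al. [2025] go beyond star-shaped sets by assuming a ball of arms around the safe action and segments near the constraint boundary. Dragazis and Pacchiano [2026] treat nonlinear classes with actions in an interval. For a single cumulative constraint, Yang et al. [2022] give matching bounds for linear bandits.

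Two works are closest in spirit. Sui et al. [2015] expand a certified safe set and compete with the best point reachable in that way. Theorem 4(3) shows that safe learners can go beyond what certification reaches. Saligrama [2026] derives lower bounds for safe control from a pair of models, by stopping at the first action that commits to one of them. Our lower bound uses the same stopping idea with a prior over many alternatives. That prior is dual to the algorithm's lotteries, which is why the two bounds involve the same coefficient.

### A.2 Complexity Measures and Lexicographic Bandits

Balancing regret against information underlies the bounds of Graves and Lai [1997], the information ratio of Russo and Van Roy [2014], and the decision-estimation coefficient of Foster et al. [2021]. In the barrier coefficient, the alternatives also determine which arms may be used to test them. Assumption 3, the factor $W^i$, and the filtering idea come from Xue et al. [2024, 2025, 2026].

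## B Proof of Theorem 1

The first lemma is a standard least-squares bound.

**Lemma 1.** *The sets $\mathcal C^i$ are nonempty and compact, and any $f,g\in\mathcal C^i$ satisfy $\|f-g\|_t^2\le\beta$. With probability at least $1-\eta$, we have $\mu^i\in\mathcal C^i$ for all $i$ and all rounds.*

**Proof.** The first sentence follows from the definition and the triangle inequality.

Let $L=\ln(mN/\eta)$, and fix $g\in\mathcal N^i$ within $1/T$ of $\mu^i$. For $f\in\mathcal N^i$ and $h=f-g$, the process $\exp(\frac14\sum_{s<t}\xi_s^ih(x_s)-\frac1{32}\|h\|_t^2)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\eta$,
$$\sum_{s<t}\xi_s^ih(x_s)\le\tfrac18\|h\|_t^2+4L\quad\text{for all } i,f,t.$$
Take $h=\hat f^i-g$. The squared error of $\hat f^i$ is at most that of $g$, so
$$\|h\|_t^2\le2\sum_{s<t}(y_s^i-g(x_s))h(x_s)\le\tfrac14\|h\|_t^2+8L+4.$$
Thus $\|h\|_t^2\le11L+6$, and $\|\hat f^i-\mu^i\|_t^2\le22L+14\le\beta/4$. □

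Call the event in Lemma 1 the *good event*.

**Lemma 2.** *On every run, the algorithm draws at most $J$ arms.*

**Proof.** Consider a completed block that starts in round $t$ with an arm $x$ of width $u\le2$. Some $f,g$ in one confidence set satisfy $|(f-g)(x)|=u$ and $\|f-g\|_t^2\le\beta$. Throughout the block, the denominator for this pair in the definition of $\Gamma$ is at most $1+2\beta\le3\beta$. Each round therefore contributes at least $u^2/(3\beta)$, and the block contributes at least $1/3$.

Hence at most $3\Gamma$ blocks are completed. At most one further draw occurs, either for an unfinished block or in Step 3. □

**Safety.** Suppose $\mu^i\in\mathcal C^i$ for all $i$ at the time of a draw. By admissibility, the drawn arm lies outside $S(\mu)$ with conditional probability at most $2m\rho$. The baseline is always safe. Lemmas 1 and 2 bound the total failure probability by $\eta+2mJ\rho$.

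**Lemma 3.** *If a closed set $A$ is not accessible, then some prior $\nu$ supported on pairs $(i,f)$ with $f\in\mathcal C^i$ has $\mathrm{risk}_\nu(x)>2\rho$ for all $x\in A$.*

**Proof.** If $A$ is empty, any such prior works. Otherwise the probability measures $p$ on $A$ form a weakly compact convex set. The payoff $\int\mathrm{risk}_\nu\,dp$ is affine in each argument. It is lower semicontinuous in $p$, because each $\mathcal X\setminus S(f)$ is open. Under these conditions, the minimax theorem of Fan [1953] gives
$$\min_p\sup_\nu\int\mathrm{risk}_\nu\,dp=\sup_\nu\min_p\int\mathrm{risk}_\nu\,dp.$$
The left side exceeds $2\rho$ by hypothesis, so the right side does too. □

The next lemma is the only place where the barrier coefficient is used.

**Lemma 4.** *Assume the good event and $\ell\le v$. If $U$ is not accessible, then $G(v-3\varepsilon\mathbf 1)$ is accessible.*

**Proof.** Both sets are closed, since $\mathcal F$ is equicontinuous by the Arzelà–Ascoli theorem. Suppose neither is accessible. Let $\nu$ be the average of the two priors from Lemma 3. Then $\mathrm{risk}_\nu>\rho$ on both sets.

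On the good event, $\mathrm{sep}_\nu\le\mathrm{wd}$. Since $\mathfrak B_\rho(\mu,n)\le\Phi(n)$, some arm $x$ satisfies
$$\mathrm{risk}_\nu(x)\le\rho,\qquad\Delta(x)\le\Phi(n)\big(1/n+\mathrm{wd}(x)^2\big).$$
If $\mathrm{wd}(x)^2\ge1/n$, then $\overline\mu^i(x)\ge v^i-\Delta(x)\ge\ell^i-2\Phi(n)\mathrm{wd}(x)^2$ for all $i$, so $x\in U$.

Otherwise $\Delta(x)\le2\varepsilon$ and $\mathrm{wd}(x)\le n^{-1/2}\le\varepsilon$, so $x\in G(v-3\varepsilon\mathbf 1)$. Both cases contradict $\mathrm{risk}_\nu(x)\le\rho$. □

**Lemma 5.** *Assume the good event. If $G(v-3\varepsilon\mathbf 1)$ is accessible, then update (1) yields*
$$v^i-(6W^i-3)\varepsilon\le\ell^i\le v^i\quad\text{for all } i.$$

**Proof.** Since $2m\rho<1$, every accessible set contains an arm of $S(\mu)$. So whenever $G(z)$ is accessible, some $x\in S(\mu)$ has $\mu(x)\ge z$. Optimality of $x^*$ and Assumption 3 then give
$$z^1\le v^1,\qquad z^i-v^i\le w\max_{j<i}(v^j-z^j)\quad(i\ge2).\tag{4}$$

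We induct on $i$. Since $\ell^j\le v^j$ for $j<i$, the vector $v-3\varepsilon\mathbf 1$ is feasible in (1). This gives the lower bound on $\ell^i$.

For $i=1$, the upper bound is the first part of (4). For $i\ge2$, every feasible $z$ has $v^j-z^j\le6W^j\varepsilon\le6W^{i-1}\varepsilon$ for $j<i$. By (4),
$$z^i\le v^i+6wW^{i-1}\varepsilon=v^i+6(W^i-1)\varepsilon.$$
Hence $\ell^i\le v^i$. □

**Bounding the blocks.** Work on the good event. Every phase starts with
$$0\le v^i-\ell^i\le12W^i\varepsilon\quad\text{for all } i.$$
In the first phase this holds because $n\le1$, so $\varepsilon\ge1$. For later phases it follows by induction from Lemmas 4 and 5, since $\varepsilon$ shrinks by a factor of at most 2 between phases.

Let $x\in U$ have width $u$. Since $u^2\ge1/n$, we have $\varepsilon\le\Phi(n)u^2$ and $u\le\sqrt n\,u^2\le\Phi(n)u^2$. Therefore
$$\Delta^i(x)\le12W^i\varepsilon+2\Phi(n)u^2+u\le15W^i\Phi(n)u^2.$$
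The block lasts at most $2\beta/u^2$ rounds, so it costs at most $30W^i\beta\,\Phi(T/D)$. By Lemma 2, all blocks together cost at most $30W^iD\,\Phi(T/D)$.

**Conclusion.** In Step 3, the set $G(\ell-3\varepsilon\mathbf 1)$ contains $G(v-3\varepsilon\mathbf 1)$, so it is accessible. By Lemma 5, each of its arms has $\Delta^i\le6W^i\varepsilon$, where $T\varepsilon=D\,\Phi(T/D)$. Adding this cost gives the bound on $R^i$. The per-round bounds hold for all objectives at once and $W^i\le W^m$, so the bound on $\mathrm{Reg}$ follows too. □

## C Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Put $\rho=20\delta$ and $q=\ln(1/\delta)>1$. Fix a prior $\nu$, and let $b_\nu$ be the inner minimum in Definition 3 at $n=T$. Let $\tau$ be the first round with $\mathrm{risk}_\nu(x_\tau)>\rho$. Define
$$E=\Big\{\tau\le T,\ \sum_{t<\tau}\mathrm{sep}_\nu(x_t)^2\le1/q\Big\}.$$

*The event $E$ is unlikely.* Fix $(i,f)\in\operatorname{supp}\nu$. Let $\mathbb P'$ be the law under the instance obtained from $\mu$ by replacing $\mu^i$ with $f$. This instance lies in $\mathcal M$, so the event $E_f=E\cap\{x_\tau\notin S(f)\}$ has $\mathbb P'(E_f)\le\delta$.

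Write $h_t=\mu^i(x_t)-f(x_t)$ and $\zeta_t=y_t^i-f(x_t)$. The likelihood ratio $d\mathbb P_\mu/d\mathbb P'$ of the history up to the choice of $x_t$ is
$$L_t=\exp\sum_{s<t}(h_s\zeta_s-h_s^2/2).$$
Under $\mathbb P'$, the process $L_t^q\exp(-\frac{q(q-1)}2\sum_{s<t}h_s^2)$ is a martingale with mean one. Optional stopping at $\min\{\tau,T\}$ gives $\mathbb E'[L_\tau^q\mathbb 1_E]\le e^{(q-1)/2}$. By Hölder's inequality,
$$\mathbb P_\mu(E_f)=\mathbb E'[L_\tau\mathbb 1_{E_f}]\le e^{1/2}\delta^{1-1/q}=e^{3/2}\delta\le4.5\,\delta.$$
Averaging over $\nu$ gives
$$\rho\,\mathbb P_\mu(E)\le\mathbb E_\mu[\mathbb 1_E\,\mathrm{risk}_\nu(x_\tau)]\le4.5\,\delta.$$
Hence $\mathbb P_\mu(E)\le0.225$.

*Outside $E$, regret is large.* With probability at least $1-0.225-\delta\ge3/4$, the run is safe and $E$ fails. Every arm played before $\tau$ then lies in $A_\nu$, so it satisfies
$$\Delta(x_t)\ge b_\nu\big(1/T+\mathrm{sep}_\nu(x_t)^2\big).$$
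If $\tau>T$, these terms sum to at least $b_\nu$. If $\tau\le T$, they sum to at least $b_\nu/q$, because $E$ fails. Letting $b_\nu$ increase to its supremum finishes the proof. □

**Proof of Corollary 1.** The lower bound is Theorem 2. The upper bound is Theorem 1 with $\rho=20\delta$ and $\Phi(n)=b(n)+\sqrt n$.

For the last claim it suffices to show that $\mathfrak B_\rho=\mathfrak B_0$ when $\rho<1/K$, since the algorithm can then be run with $\rho=0$. Given $\nu$, choose for each arm of positive risk one pair in $\operatorname{supp}\nu$ that makes it unsafe. Let $\nu'$ be uniform on the chosen pairs, or let $\nu'=\nu$ if there are none. Then $\mathrm{risk}_{\nu'}(x)\le\rho$ implies $\mathrm{risk}_\nu(x)=0$, and $\mathrm{sep}_{\nu'}\le\mathrm{sep}_\nu$. Thus $\mathfrak B_\rho\ge\mathfrak B_0$. The reverse inequality is monotonicity in $\rho$. □

## D Proof of Theorem 3

All examples in this appendix and the next use $\alpha=1/4$, baseline $0$, and affine functions with $f(0)=1/2$. An arm is then safe for $f$ exactly when $f(x)\ge3/8$. Appending a constant coordinate and rescaling makes the examples linear, with $B=O(\sqrt d)$.

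**Part 1.** Suppose the coefficient is unbounded. For each $k$ there is then a prior $\nu_k$ such that $\Delta>0$ and $\Delta\ge k\,\mathrm{sep}_{\nu_k}^2$ on $A_{\nu_k}$. In particular, $\mathrm{sep}_{\nu_k}^2\le2/k$ on this set, which contains $x_b$.

Let $x_k$ minimize $\Delta$ over $A_{\nu_k}$. Suppose $\liminf\Delta(x_k)=0$. Along a subsequence, $x_k$ converges to some $x\in S(\mu)$ with $\Delta(x)=0$. Then $\mu(x)\ge v$, so $x$ is strictly safe. Equicontinuity gives $\mathrm{sep}_{\nu_k}(x)\to0$ along this subsequence, and also $\mathrm{sep}_{\nu_k}(x_b)\to0$. Hence $\mathrm{risk}_{\nu_k}(x)=0$ for some $k$. This contradicts $\Delta>0$ on $A_{\nu_k}$.

So there is $c>0$ with $\Delta\ge c$ on $A_{\nu_k}$ for all large $k$. Therefore $\mathfrak B_\rho(\mu,n)\ge c/(1/n+2/k)$, which tends to $cn$ as $k\to\infty$.

**Part 2.** The arms are $x(r)=(1-r,\,1-r^p)$ for $r\in[0,1]$. The first objective is the known function $\frac12+\frac14x_1$. The second is $\frac12-\phi x_2$ with $\phi\in[0,1/2]$, and the true value is $\phi=1/8$.

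All arms are safe, and $x^*=x(0)$. The gaps are $\Delta^1=r/4$ and $\Delta^2=-r^p/8$, so Assumption 3 holds with $w=1/2$. Under the alternative $\phi=(1+\zeta)/8$ with $\zeta>0$, the arm $x(r)$ is safe exactly when $r^p\ge\zeta/(1+\zeta)$.

For the lower bound, take the point mass at $\zeta=n^{-1/2}$. Allowed arms have $r\ge n^{-1/(2p)}/2$ and $\mathrm{sep}_\nu^2\le1/n$. The ratio is at least $n^{1-1/(2p)}/16$.

For the upper bound, fix a prior. If it contains no alternative with $\zeta>0$, then $x^*$ is allowed. Otherwise take its largest $\zeta$ and set $r^p=\zeta/(1+\zeta)$. The arm $x(r)$ has zero risk, and its separation is at least $\zeta(1-r^p)/8=r^p/8$. Its ratio is at most
$$\frac{16r}{1/n+r^{2p}}\le16\,n^{1-1/(2p)},$$
as one sees by treating $r\le n^{-1/(2p)}$ and $r>n^{-1/(2p)}$ separately.

**Part 3.** Fix a prior. Let $u=\mathrm{sep}_\nu(x^*)$ and $x_\lambda=x_b+\lambda(x^*-x_b)$. Then $\mathrm{sep}_\nu(x_\lambda)=\lambda u$ and $\Delta(x_\lambda)\le2(1-\lambda)$. Every true constraint has slack at least $(1-\lambda)\kappa$ at $x_\lambda$.

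Take $\lambda=\kappa/(\kappa+u)$, and put $a=\lambda u=(1-\lambda)\kappa$. Then $x_\lambda$ has zero risk, and its ratio is at most $(2a/\kappa)/(1/n+a^2)\le\sqrt n/\kappa$.

If $v\ge\mu(x_b)$, the slack is at least $\kappa$ on the whole segment. When $u\le\kappa$, the optimum is allowed. Otherwise $x_{\kappa/u}$ is allowed and has ratio at most $2/\kappa^2$. □

## E Proof of Theorem 4

Let $H=\{\pm k^{-1/2}\}^k$.

**Part 1.** Put $\gamma=\sqrt{2/b}\le1/8$. Besides the baseline, the arms are the *probes* $(0,\gamma u)$ and the *targets* $(1,u)$, for $u\in H$. The class consists of
$$f(s,z)=\tfrac12-\tfrac38s+\langle\phi,z\rangle,\qquad\|\phi\|\le\tfrac12.$$
The family consists of $\phi=\sigma/2$ for $\sigma\in H$. Probes are safe for the whole class. Under $\sigma$, a target is safe exactly when $\langle\sigma,u\rangle\ge1/2$. The optimum is $(1,\sigma)$, with value $5/8$. The baseline and the probes have gap at least $1/16$.

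If a prior gives $x^*$ positive risk, then $\mathrm{sep}_\nu(x^*)>1/4$. The probe $(0,\gamma\sigma)$ then has separation above $\gamma/4$ and gap at most $1/8$. Hence $\mathfrak B_0\le2/\gamma^2=b$.

Draw $\sigma$ uniformly, and put $n_0=k^2b/72$. Let $E$ be the event that a target is played and that at most $n_0$ probes precede the first one. Let $\hat u$ be the direction of that target on $E$, and let $\hat u=0$ otherwise.

Flipping one coordinate of $\sigma$ changes each probe mean by $\gamma/k$. The two resulting laws of $\hat u$ thus have KL divergence at most $n_0\gamma^2/(2k^2)=1/72$. By Pinsker's inequality, their total variation distance is at most $1/12$. Hence $\mathbb E[\sigma_j\hat u_j]\le1/(12k)$ for each $j$, and $\mathbb E\langle\sigma,\hat u\rangle\le1/12$.

Safety gives $\mathbb E\langle\sigma,\hat u\rangle\ge\frac12\mathbb P(E)-\frac32\delta$. So $\mathbb P(E)\le1/6+3\delta<1/4$, and this also holds for some fixed $\sigma$. Outside $E$, either no target is played or more than $n_0$ probes are. The claim follows.

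*Time-varying arm sets.* If the probes are withdrawn after $n_0$ rounds, the same argument gives regret $T/16$. A learner designed for $\sigma$ can still check its target with $O(b\ln(1/\delta))$ plays of one probe, which is fewer than $n_0$ for large $k$. So (3) does not extend to arbitrary time-varying arm sets.

**Part 2.** Split $\mathbb R^{3k}$ into $k$ groups of three coordinates. For $j\in[k]$ and $a\in[q]$, the arm $x_{j,a}$ equals $(1,\cos\frac{2\pi a}q,\sin\frac{2\pi a}q)$ in group $j$ and is zero elsewhere.

Each $\mathcal F^i$ consists of the affine functions indexed by $(j^*,a_1,\dots,a_k)\in[k]\times[q]^k$ with
$$f(x_{j^*,a})=1,\qquad f(x_{j,a})=\tfrac38+\tfrac1{16}\Big(\cos\tfrac{2\pi}q-\cos\tfrac{2\pi(a-a_j)}q\Big)\quad(j\ne j^*).$$
In an *ordinary* group $j\ne j^*$, all values are at most $1/2$, and $x_{j,a_j}$ is the only unsafe arm.

The family consists of the instances whose objectives share the same $j^*$. Arms of that group are best in every objective, so $w=0$. Under any prior their average risk is at most $1/q$. One of them is therefore allowed, and $\mathfrak B_\rho=0$.

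Suppose a $\delta$-safe learner enters group $j^*$ with probability at least $1/2$ on every member. Draw $j^*$ and all indices $a_j^i$ independently and uniformly. Until it enters group $j^*$, the learner behaves as it would if all groups were ordinary. So $j^*$ is among the first $k/4$ groups entered with probability at most $1/4$. With probability at least $1/4$, the learner therefore enters at least $k/4$ ordinary groups.

When an ordinary group is first entered, its indices are still uniform given the history, $j^*$, and the indices of all other groups. The arm played is thus unsafe with conditional probability $1-(1-1/q)^m\ge m/(2q)$.

For each $l\le k/4$, the $l$-th such entry occurs with no earlier violation with probability at least $1/4-\delta\ge1/5$. Summing over the disjoint events that the first violation occurs at entry $l$ gives
$$\delta\ge\frac k4\cdot\frac15\cdot\frac m{2q}=\frac{km\rho}{40}.$$
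For smaller $\delta$, the learner misses group $j^*$ with probability greater than $1/2$ on some member. Every round then costs at least $1/2$.

**Part 3.** Let $\mathcal X=\{0\}\cup H$ and $f(x)=\frac12+\langle\phi,x\rangle$ with $\|\phi\|\le1/2$. We have $\Delta(x_b)>0$ unless $\phi=0$. The uniform prior on $\{\phi=-u/2:u\in H\}$ gives every arm of $H$ positive risk. The baseline has zero separation under every prior. Hence $\mathfrak B_0(\mu,n)=n\Delta(x_b)$.

Now let $30e^{-k/32}\le\rho<1$, fix a prior, and draw $u$ uniformly from $H$. Hoeffding's inequality gives $\mathbb P(u\notin S(f))\le e^{-k/32}$ for each $f$. By Markov's inequality,
$$\mathbb P(u\notin A_\nu)\le e^{-k/32}(1+1/\rho)\le1/15.$$
If $x^*$ is allowed, the minimum in Definition 3 is zero. Otherwise some alternative differs from $\mu$ by more than $1/8$ at $x^*$, so the parameter difference $h$ has $\|h\|>1/8$.

We have $\mathbb E\langle h,u\rangle^2=\|h\|^2/k$ and $\mathbb E\langle h,u\rangle^4\le3\|h\|^4/k^2$. The Paley–Zygmund inequality gives
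$$\mathbb P\big(\langle h,u\rangle^2\ge\|h\|^2/(2k)\big)\ge1/12.$$
Since $1/12>1/15$, some allowed arm has $\mathrm{sep}_\nu^2\ge1/(128k)$. All gaps are at most 1, so $\mathfrak B_\rho(\mu,n)\le128k$. □
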